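\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\MSEav}{\mathrm{MSE}_{\mathrm{av}}}
\newcommand{\MSEinf}{\mathrm{MSE}_{\infty}}

\title{Linear Field Reconstruction with Noise and Position Jitter:\\
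A Short Derivation and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear reconstruction of a bandlimited field with white spectrum
from noisy sensors whose positions undergo independent Gaussian jitter. Nordio,
Chiasserini and Viterbo computed the mean square error (MSE) of four filters
for this problem, using matrix power series and an unproved freeness
assumption. We derive their finite-size formulas and lower bounds from one
conditional expectation and the completion of a square. For independent uniform
sensor positions, we then let the numbers of harmonics and of sensors grow with
fixed ratio $\beta$. We prove their limits for the matched filter and for the
jitter-free linear minimum MSE (LMMSE) filter. Their limit for the LMMSE filter
that ignores the jitter is false in general, and we give the correct one. For
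zero forcing, their limit is shown to be a lower bound for all $\beta\le1$, and
to be exact for $\beta\le1/2000$ and for $1/\pi<\beta\le1$. In the latter range
it is infinite. Its exactness between the two ranges remains open.
\end{abstract}

\section{Introduction}

A sensor network that monitors a physical quantity delivers irregularly spaced
samples to a sink node, which estimates the field from them. The readings
contain errors, and the sensors may have drifted from the positions that the
sink has on record. Nordio, Chiasserini and Viterbo~\cite{NCV} quantified both
effects. In their {\bf Model A} only the readings are noisy; in their
{\bf Model B} the positions are jittered too. Their main result, which is not
stated as a numbered theorem, consists of exact and asymptotic expressions for
the MSE of the matched filter (MF), the zero forcing (ZF) filter and two LMMSE
filters, together with lower bounds for all linear filters. We ask:
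\begin{quote}
{\em (i) Does Model B require a calculation of its own?}\\
{\em (ii) Which asymptotic expressions hold without the freeness assumption
of~\cite{NCV}?}
\end{quote}

The answer to (i) is no. As far as a linear filter is concerned, jitter
multiplies each harmonic by a known gain and adds white noise. This takes a few
lines to prove. All the finite-size formulas, both lower bounds and the MF
limits then follow at once, with no series and no random matrix theory.

To answer (ii), we write the MSE as the mean of a scalar function of a random
frequency and a random eigenvalue. The assumption of~\cite{NCV} amounts to
treating these two variables as independent in the limit. They are not, and one
formula of~\cite{NCV} has to be corrected as a result.

In one respect we prove less than~\cite{NCV} asserts. The ZF limit requires
passing to the limit in the mean inverse eigenvalue. The argument offered
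in~\cite{NCV} needs a power series at the origin, so it does not apply to
$1/x$. We justify this step when the ratio $\beta$ of harmonics to sensors
satisfies $\beta\le1/2000$ or $1/\pi<\beta\le1$. In between we obtain the exact
finite-size formula, but only an inequality in the limit. No other result
depends on this step.

Section~\ref{sec:models} defines the models, and Section~\ref{sec:previous}
discusses earlier work. Section~\ref{sec:prelim} collects the tools, which
Sections~\ref{sec:A} and~\ref{sec:B} apply to the two models. The complete
statement is Theorem~\ref{thm:main} in Section~\ref{sec:summary}.

\section{Assumptions and System Models}
\label{sec:models}

The field has period one and $N=2M+1$ harmonics:
\[
s(x)=\frac1{\sqrt N}\sum_{k=-M}^{M}a_k e^{\jj2\pi kx}.
\]
Its spectrum $\av$ has zero mean and covariance $\sigma_a^2\I$. There are $r$
sensors, and $\beta=N/r$. Sensor $q$ is located at $x_q$ and reports
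$p_q=s(x_q)+n_q$. The noise $\nv$ has zero mean and covariance $\sigma_n^2\I$,
and is uncorrelated with $\av$. We put $\alpha=\sigma_n^2/\sigma_a^2>0$.

The sink knows nominal positions $\hat x_1,\dots,\hat x_r$, and forms the
matrices
\[
(\G)_{kq}=\frac{e^{-\jj2\pi k\hat x_q}}{\sqrt N},\qquad
\R=\G\G^\dagger,\qquad \T=\beta\R .
\]
Thus
\begin{equation}\label{eq:T}
(\T)_{kl}=\frac1r\sum_{q=1}^r e^{-\jj2\pi(k-l)\hat x_q},\qquad -M\le k,l\le M.
\end{equation}
The two models of~\cite{NCV} are the following.
\begin{itemize}
\item {\bf Model A: known positions.} Here $x_q=\hat x_q$.
\item {\bf Model B: jittered positions.} Here $x_q=\hat x_q+\delta_q$ modulo
one. The $\delta_q$ are i.i.d.\ Gaussian with zero mean and variance
$\sigma_\delta^2$, and are independent of $(\av,\nv)$.\footnote{The wording
in~\cite{NCV} is ``uncorrelated''. Independence is used there when the average
over the jitter is taken separately.} We put $\omega=r\sigma_\delta$, so that
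Model A is the case $\omega=0$.
\end{itemize}

\section{Contribution with Respect to Previous Work}
\label{sec:previous}

In~\cite{NCV}, the Fourier matrix at the true positions is expanded in a matrix
power series in the jitter. Its second moment is found by summing a double
series, and the best filter by matrix differentiation. The limits under Model B
rest on the assumed asymptotic freeness of $\R$ and a diagonal matrix. None of
these steps is needed here. We know of no later simplification of that
analysis; the same authors treated clock jitter in converters in~\cite{NCVjit}.

The idea that jitter acts as a filter followed by uncorrelated noise is
classical for stationary signals sampled near a regular grid. It goes back to
Balakrishnan~\cite{Bal}; see also~\cite{LS,MO}. Lemma~\ref{lem:jitter} applies
it to arbitrary nominal positions. The completion of the square in
Lemma~\ref{lem:error} is standard linear estimation.

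The limiting moments of $\T$ were computed in~\cite{NCVmom} and by Ryan and
Debbah~\cite{RD}. Tucci and Whiting~\cite{TW1} proved that they determine a
limit law. For square matrices, Boedihardjo and Dykema~\cite{BD} obtained the
moments of individual diagonal entries as functions of the frequency.
Lemma~\ref{lem:limit} is a rectangular version of their computation, with
essentially their parametrization, and we prove it in full. What we add is its
consequence for the formula of~\cite{NCV}.

The mean inverse eigenvalue is known to be infinite when $r=N$~\cite{TW2}. Xu
and Shen~\cite{XS} state divergence with no restriction on $r$. They bound the
least singular value by a multiple of the least distance between samples, which
is not valid for $r>N$, since two samples can then merge while $\R$ stays
invertible. Lemma~\ref{lem:inverse} shows that the mean is finite for small
$\beta$. Its proof borrows the Lifshitz-tail idea that small eigenvalues come
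from rare, nearly empty intervals.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Reconstruction techniques}

A linear filter is an $r\times N$ matrix $\B$, which may depend on the nominal
positions. It produces the estimate $\hat\av=\B^\dagger\pv$. Three of the four
filters have the form
\begin{equation}\label{eq:g}
\B^\dagger=\beta\,g(\T)\,\G,
\end{equation}
with $g(x)=1$ (MF), $g(x)=1/x$ (ZF) and $g(x)=1/(x+\alpha\beta)$ (LMMSE for
Model A). The ZF filter needs $\R$ to be invertible, that is, at least $N$
distinct nominal positions. We assume this, and hence $\beta\le1$, whenever ZF
is discussed.

\subsection{Performance metrics}

For fixed nominal positions, let
\[
\Ps=\sigma_a^{-2}\,\E[(\hat\av-\av)(\hat\av-\av)^\dagger].
\]
By Parseval's identity, the MSE of the reconstructed field is
$\sigma_a^2\Tr\Ps/N$. We write $\MSEav$ for the mean of $\Tr\Ps/N$ over
i.i.d.\ uniform nominal positions in $[0,1)$. Its limit is denoted by
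$\MSEinf$. As in~\cite{NCV}, all limits are taken as $N,r\to\infty$ with
$\alpha$, $\beta$ and $\omega$ fixed.

\subsection{Mathematical tools}

\subsubsection{The error of a linear filter}
Both models will be put in the form
\begin{equation}\label{eq:gain}
\pv=\G^\dagger\C\av+\wv,\qquad \E[\wv\av^\dagger]=\mathbf 0,\qquad
\E[\wv\wv^\dagger]=\gamma\sigma_a^2\I .
\end{equation}
Here $\gamma>0$, and $\C$ is diagonal with entries $c_k=c(k/N)$ for a
continuous function $c:[-\frac12,\frac12]\to[0,1]$. Neither $\gamma$ nor $c$
depends on the positions.

\begin{lem}\label{lem:error}
Under (\ref{eq:gain}), every filter satisfies
\begin{equation}\label{eq:Psi}
\Ps=(\B^\dagger\G^\dagger\C-\I)(\C\G\B-\I)+\gamma\B^\dagger\B .
\end{equation}
The filter that minimizes $\Tr\Ps$, and its error matrix, are
\begin{equation}\label{eq:opt}
\B_*^\dagger=(\C\R\C+\gamma\I)^{-1}\C\G,\qquad
\Ps_*=\gamma(\C\R\C+\gamma\I)^{-1}.
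\end{equation}
For every filter and all nominal positions,
\begin{equation}\label{eq:bound}
\frac{\Tr\Ps}{N}\ \ge\ \frac{\gamma\beta}{\gamma\beta+\Tr\C^2/N}.
\end{equation}
\end{lem}

\begin{IEEEproof}
The error $\hat\av-\av=(\B^\dagger\G^\dagger\C-\I)\av+\B^\dagger\wv$ is a sum
of two uncorrelated terms, which gives (\ref{eq:Psi}). Put $\Hm=\C\G$,
$\Sm=\Hm^\dagger\Hm+\gamma\I$ and $\B_*=\Sm^{-1}\Hm^\dagger$. Then
(\ref{eq:Psi}) reads
\[
\Ps=(\B-\B_*)^\dagger\Sm(\B-\B_*)+\I-\Hm\Sm^{-1}\Hm^\dagger ,
\]
and $\Hm\Sm^{-1}=(\Hm\Hm^\dagger+\gamma\I)^{-1}\Hm$ gives (\ref{eq:opt}).
Since $(\R)_{kk}=1/\beta$, the eigenvalues of $\C\R\C$ have mean
$\Tr\C^2/(N\beta)$. Jensen's inequality for $\gamma/(x+\gamma)$ now gives
(\ref{eq:bound}).
\end{IEEEproof}

\subsubsection{A random frequency and a random eigenvalue}
Draw i.i.d.\ uniform nominal positions and, independently, a uniform index
$k\in\{-M,\dots,M\}$. From an orthonormal eigenbasis of $\T$, select the vector
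$\mathbf v$ with probability $|v_k|^2$. Let $\lambda_N$ be its eigenvalue, and
let $u_N=k/N$. Then
\[
\E[F(\lambda_N)\mid u_N=k/N]=\E[(F(\T))_{kk}],
\]
and $\lambda_N$ alone is a uniformly chosen eigenvalue of $\T$.

For a filter (\ref{eq:g}) we have $\B^\dagger\G^\dagger=\T g(\T)$ and
$\B^\dagger\B=\beta\T g(\T)^2$. The trace of the first term of (\ref{eq:Psi})
is the sum of the squared column norms of $\T g(\T)\C-\I$. The $k$-th of these
equals $((\I-c_k\T g(\T))^2)_{kk}$. Therefore
\begin{equation}\label{eq:master}
\boxed{\ \MSEav=\E\Big[\big(1-c(u_N)\lambda_Ng(\lambda_N)\big)^2
+\gamma\beta\,\lambda_Ng(\lambda_N)^2\Big].\ }
\end{equation}
By (\ref{eq:T}), $(\T)_{kk}=1$ and $\E|(\T)_{kl}|^2=1/r$ for $k\ne l$. Hence
\begin{equation}\label{eq:two}
\E[\lambda_N\mid u_N]=1,\qquad \E[\lambda_N^2\mid u_N]=1+\beta-1/r .
\end{equation}

The next two lemmas concern limits that~\cite{NCV} uses without a valid proof.
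The finite-size formulas, the lower bounds and the MF limits do not need them.

\begin{lem}\label{lem:limit}
The pair $(u_N,\lambda_N)$ converges in law to a pair $(u,\lambda)$, where $u$
is uniform on $[-\frac12,\frac12]$ and $\lambda\ge0$ has all moments finite.
The quantities
\[
\E[\lambda\mid u],\quad \E[\lambda^2\mid u],\quad \E[\lambda^3\mid u],\quad
\E[\lambda^4\mid u]+\beta^2u^2
\]
do not depend on $u$. For fixed $c$, a uniformly chosen eigenvalue of $\C\T\C$
also converges in law.
\end{lem}
\noindent{\it Proof:} See Appendix~\ref{app:limit}.

\begin{lem}\label{lem:inverse}
Let $\beta\le1$. Then $\liminf\E[1/\lambda_N]\ge\E[1/\lambda]$. If
$\beta>1/\pi$, both sides are infinite. If $\beta\le1/2000$, then
$\E[1/\lambda_N]\to\E[1/\lambda]<\infty$.
\end{lem}
\noindent{\it Proof:} See Appendix~\ref{app:inverse}.

\section{Analysis of Model A}
\label{sec:A}

Here $\pv=\G^\dagger\av+\nv$, which is (\ref{eq:gain}) with $c=1$ and
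$\gamma=\alpha$.

\subsection{Matched filter}
Equation (\ref{eq:Psi}) gives $\Ps=(\beta\R-\I)^2+\alpha\beta^2\R$. By
(\ref{eq:master}) and (\ref{eq:two}),
\[
\MSEav=\beta(1+\alpha)-1/r\ \longrightarrow\ \beta(1+\alpha).
\]

\subsection{ZF filter}
Now $\Ps=\alpha\R^{-1}$ and $\MSEav=\alpha\beta\,\E[1/\lambda_N]$. The lower
limit is at least $\alpha\beta\,\E[1/\lambda]$, and this value is the limit in
the two ranges of Lemma~\ref{lem:inverse}. In particular, the limit is infinite
as soon as $\beta>1/\pi\approx0.318$. The threshold $0.35$ that~\cite{NCV}
infers from simulation is therefore too high.

\subsection{LMMSE filter}
By (\ref{eq:opt}), the best filter is $\B^\dagger=(\R+\alpha\I)^{-1}\G$, with
$\Ps=\alpha(\R+\alpha\I)^{-1}$. By (\ref{eq:bound}), no filter and no placement
of the sensors achieves less than $\alpha\beta/(1+\alpha\beta)$. Since
$\alpha\beta/(x+\alpha\beta)$ is bounded and continuous for $x\ge0$,
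Lemma~\ref{lem:limit} yields
\[
\MSEinf=\E\Big[\frac{\alpha\beta}{\lambda+\alpha\beta}\Big]
\ge\frac{\alpha\beta}{1+\alpha\beta}.
\]

\section{Analysis of Model B}
\label{sec:B}

The following lemma replaces all the series computations of~\cite{NCV}.

\begin{lem}\label{lem:jitter}
For all nominal positions, Model B satisfies (\ref{eq:gain}) with
\begin{equation}\label{eq:cgamma}
c(u)=e^{-2\pi^2\beta^2\omega^2u^2},\qquad \gamma=1+\alpha-\Tr\C^2/N .
\end{equation}
\end{lem}

\begin{IEEEproof}
We have $\E[e^{\jj2\pi k\delta_q}]=e^{-2\pi^2k^2\sigma_\delta^2}=c_k$. So, given
$(\av,\nv)$, the sample $s(x_q)$ has mean $\bar s_q=(\G^\dagger\C\av)_q$, and
the residuals $d_q=s(x_q)-\bar s_q$ are independent with zero mean. The
residuals are thus uncorrelated with each other and with $\av$ and $\nv$. By
Pythagoras' theorem,
\[
\E|d_q|^2=\E|s(x_q)|^2-\E|\bar s_q|^2=\sigma_a^2(1-\Tr\C^2/N).
\]
Take $\wv=\dv+\nv$.
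\end{IEEEproof}

Lemma~\ref{lem:error} and (\ref{eq:master}) now apply.\footnote{Where $\gamma$
is first defined in~\cite{NCV}, its last term carries a plus sign. This is a
misprint: the later formulas there use the sign in (\ref{eq:cgamma}).} The
normalized traces of $\C$ and $\C^2$ are Riemann sums, so
\begin{equation}\label{eq:nu}
\frac{\Tr\C^p}{N}\to\nu_p:=\int_{-1/2}^{1/2}c(u)^p\,du,\qquad
\gamma\to\gamma_\infty:=1+\alpha-\nu_2>0 .
\end{equation}
In the notation of~\cite{NCV}, $\nu_1=\nu(\beta\omega/\sqrt2)$ and
$\nu_2=\nu(\beta\omega)$, where
$\nu(x)=\operatorname{erf}(\pi x)/(2\sqrt\pi\,x)$.

\subsection{Matched filter}
Put $g=1$ in (\ref{eq:master}) and use (\ref{eq:two}):
\begin{align}
\MSEav&=1-\frac{2\Tr\C}{N}+\Big(1+\beta-\frac1r\Big)\frac{\Tr\C^2}{N}
+\gamma\beta\nonumber\\
&\longrightarrow\ \beta(1+\alpha)+1-2\nu_1+\nu_2 .\label{eq:MF}
\end{align}

\subsection{ZF filter}
With $g(x)=1/x$, equation (\ref{eq:master}) becomes
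\[
\MSEav=\gamma\beta\,\E[1/\lambda_N]+\Tr\{(\I-\C)^2\}/N .
\]
The lower limit is at least
\begin{equation}\label{eq:ZF}
\beta\gamma_\infty\,\E[1/\lambda]+1-2\nu_1+\nu_2 ,
\end{equation}
and this value is the limit in the two ranges of Lemma~\ref{lem:inverse}.

\subsection{LMMSE filter that ignores the jitter}
Take $g(x)=1/(x+\alpha\beta)$. Both terms in (\ref{eq:master}) are then bounded
and continuous in $(u_N,\lambda_N)$. With $h=\lambda/(\lambda+\alpha\beta)$,
Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:mis}
\MSEinf=\E\big[(1-c(u)h)^2\big]
+\beta\gamma_\infty\,\E\Big[\frac{\lambda}{(\lambda+\alpha\beta)^2}\Big].
\end{equation}
If $u$ and $\lambda$ were independent, the identity
$h=h^2+\alpha\beta\lambda/(\lambda+\alpha\beta)^2$ would turn this into
\begin{equation}\label{eq:old}
1+(\nu_2-2\nu_1)\,\E[h^2]+\beta(\gamma_\infty-2\alpha\nu_1)\,
\E\Big[\frac{\lambda}{(\lambda+\alpha\beta)^2}\Big],
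\end{equation}
which is the expression in~\cite{NCV}. The true value exceeds it by
\[
\Delta=\Cov(c(u)^2,h^2)-2\Cov(c(u),h).
\]
Fix $\beta,\omega>0$ and let $z=\lambda/(\alpha\beta)$. Uniformly in $z\ge0$,
\[
h=z-z^2+z^3-z^4+O(z^5),\qquad h^2=z^2-2z^3+3z^4+O(z^5).
\]
By Lemma~\ref{lem:limit}, the first three powers of $\lambda$ are uncorrelated
with $c(u)$ and $c(u)^2$. The fourth power gives, as $\alpha\to\infty$,
\[
\Delta=-\frac{\beta^2}{(\alpha\beta)^4}\Cov\big(3c(u)^2+2c(u),\,u^2\big)
+O(\alpha^{-5}).
\]
This covariance is negative, because $c(u)$ is strictly decreasing in $u^2$.
Hence $\Delta>0$ for all large $\alpha$, and (\ref{eq:old}) is then not the
limit.

\subsection{LMMSE filter for known jitter variance}
This filter is (\ref{eq:opt}). Its $\MSEav$ is the mean of
$\gamma\beta/(x+\gamma\beta)$ over the eigenvalues $x$ of $\C\T\C$, which
converges by Lemma~\ref{lem:limit} and (\ref{eq:nu}). Letting $N\to\infty$ in
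(\ref{eq:bound}), we obtain for this and every other sequence of linear filters
\begin{equation}\label{eq:lower}
\liminf\MSEav\ \ge\ \frac{\beta\gamma_\infty}{\beta\gamma_\infty+\nu_2}
=\frac{\beta(1+\alpha-\nu_2)}{\beta(1+\alpha)+(1-\beta)\nu_2}.
\end{equation}

\section{Summary of Results}
\label{sec:summary}

We have proved the following. The table is (\ref{eq:Psi}) and (\ref{eq:opt})
written out for each filter.

\begin{thm}\label{thm:main}
Assume the setting of Section~\ref{sec:models}, with $\alpha,\beta>0$ and
$\omega\ge0$. Let $\C$ and $\gamma$ be given by (\ref{eq:cgamma}), and put
$\A=\R+\alpha\I$. Model A is the case $\C=\I$, $\gamma=\alpha$,
$\nu_1=\nu_2=1$.

\smallskip\noindent
{\bf Finite size.} For all nominal positions (with $\R$ invertible in the ZF
row), the error matrices are as follows.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}\hline
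Filter & $\B^\dagger$ & $\Ps$\\ \hline\hline
MF & $\beta\G$ & $(\beta\R\C-\I)(\beta\C\R-\I)+\gamma\beta^2\R$\\ \hline
ZF & $\R^{-1}\G$ & $(\C-\I)^2+\gamma\R^{-1}$\\ \hline
LMMSE, jitter ignored & $\A^{-1}\G$ &
$(\A^{-1}\R\C-\I)(\C\R\A^{-1}-\I)+\gamma\R\A^{-2}$\\ \hline
LMMSE, $\sigma_\delta^2$ known & $(\C\R\C+\gamma\I)^{-1}\C\G$ &
$\gamma(\C\R\C+\gamma\I)^{-1}$\\ \hline
\end{tabular}
\end{center}
The last filter is optimal among linear filters, and all linear filters obey
(\ref{eq:bound}).

\smallskip\noindent
{\bf Limits.} Let the nominal positions be i.i.d.\ uniform, and let
$N,r\to\infty$ with $\alpha,\beta,\omega$ fixed.
\begin{enumerate}
\item For the MF, $\MSEinf$ is given by (\ref{eq:MF}).
\item For the LMMSE filter that ignores the jitter, $\MSEinf$ is given by
(\ref{eq:mis}). For $\omega=0$ this is $\E[\alpha\beta/(\lambda+\alpha\beta)]$.
For each $\beta,\omega>0$ it exceeds (\ref{eq:old}) when $\alpha$ is large
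enough.
\item For the optimal filter, $\MSEinf$ exists. Every sequence of linear
filters obeys (\ref{eq:lower}).
\item For the ZF filter with $\beta\le1$, $\liminf\MSEav$ is at least
(\ref{eq:ZF}). The limit exists and equals (\ref{eq:ZF}) if $\beta\le1/2000$,
where it is finite, and if $\beta>1/\pi$, where it is infinite.
\end{enumerate}
\end{thm}

\section{Conclusions}

Conditioning on the field reduces jittered sampling to sampling at known
positions, with attenuated harmonics and extra white noise. The exact errors
and the lower bounds of~\cite{NCV} follow by elementary linear algebra. The MF,
ZF and jitter-ignoring LMMSE errors are all instances of (\ref{eq:master}),
which also shows where the dependence between frequency and eigenvalue matters.
We leave open whether $\E[1/\lambda_N]\to\E[1/\lambda]$ for
$1/2000<\beta\le1/\pi$. The constant $1/2000$ has not been optimized.

\appendices

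\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

By (\ref{eq:T}), for $p\ge1$ and $k_p=k_0$,
\[
(\T^p)_{k_0k_0}=r^{-p}\sum_{k_1,\dots,k_{p-1}}\ \sum_{q_1,\dots,q_p}\
\prod_{i=1}^p e^{\jj2\pi(k_i-k_{i-1})\hat x_{q_i}} .
\]
Group the terms by the partition $\rho$ of $\{1,\dots,p\}$ that records which
$q_i$ coincide. If $\rho$ has $b$ blocks, it arises from $r(r-1)\cdots(r-b+1)$
choices of the $q_i$. A term has mean one if the increments $k_i-k_{i-1}$ sum
to zero over every block, and mean zero otherwise.

These conditions imply $k_p=k_0$. They say exactly that, whenever $i$ is the
last element of its block, $k_i$ is a prescribed integer linear combination of
earlier indices. The other $p+1-b$ indices, including $k_0$, are free. The
constraints $|k_i|\le N/2$ mean that the free indices, divided by $N$, lie in a
fixed convex polytope $P_\rho\subseteq[-\frac12,\frac12]^{p+1-b}$. Convergence
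of Riemann sums gives, for every integer $\ell\ge0$,
\begin{equation}\label{eq:moments}
\E[u_N^\ell\lambda_N^p]\ \longrightarrow\
\sum_\rho\beta^{p-b}\int_{P_\rho}u_0^\ell ,
\end{equation}
where $u_i$ denotes the coordinate $k_i/N$. The same count gives
$\E[\lambda_N^p]\le\sum_\rho\beta^{p-b}$, which is the $p$-th moment of $\beta$
times a Poisson variable of mean $1/\beta$. So $\E[e^{\lambda_N}]$ is bounded.
By the method of moments, $(u_N,\lambda_N)$ converges in law to a pair with
moments (\ref{eq:moments}). For $\C\T\C$, repeat the argument with the weight
$\prod_{i=1}^pc(k_i/N)^2\le1$ in place of $(k_0/N)^\ell$.

Suppose that $\rho$ is noncrossing, and take a block with first element $i'$
and last element $i$. Then $\{i',\dots,i\}$ is a union of blocks, so
$k_i=k_{i'-1}$. Hence $P_\rho$ is the whole cube, and the contribution of
$\rho$ to $\E[\lambda^p\mid u]$ is constant. For $p\le4$ the only crossing
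partition is $\{\{1,3\},\{2,4\}\}$. It has weight $\beta^2$, and its polytope
is cut out of the cube by $|u_0-u_1+u_2|\le\frac12$. The section at $u_0=u$ has
area
\[
1-\tfrac12\big(\tfrac12-u\big)^2-\tfrac12\big(\tfrac12+u\big)^2=\tfrac34-u^2 .
\]
This proves the claim about conditional moments. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:inverse}}
\label{app:inverse}

For $t>0$ we have $\E[1/\lambda_N]\ge\E[1/(\lambda_N+t)]\to\E[1/(\lambda+t)]$.
Letting $t\downarrow0$ gives the first claim.

For a real trigonometric polynomial $f$ of degree at most $M$, put
\[
Q(f)=\frac1r\sum_qf(\hat x_q)^2,\qquad \|f\|^2=\int_0^1f^2 .
\]
The eigenvalues of $Q$ with respect to $\|\cdot\|^2$ are those of $\T$.

\subsection{The case $\beta>1/\pi$}

Let $\ev(y)$ have entries $e^{-\jj2\pi ky}$. The trace of $(\T+t\I)^{-1}$ is
the integral over $y\in[0,1)$ of $\ev(y)^\dagger(\T+t\I)^{-1}\ev(y)$, whose law
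does not depend on $y$. So, by the Cauchy--Schwarz inequality, for any fixed
$f\ne0$,
\begin{equation}\label{eq:CS}
\E\Big[\frac1{\lambda_N+t}\Big]
=\frac1N\E\big[\ev(0)^\dagger(\T+t\I)^{-1}\ev(0)\big]
\ge\E\Big[\frac{f(0)^2}{NQ(f)+tN\|f\|^2}\Big].
\end{equation}
Fix $L>0$, take $N>2L$, and put $\kappa=\cos(\pi L/N)$. We use a Chebyshev
window, of a type familiar from filter design:
\[
f(x)=\frac1N\,U_{2M}\Big(\frac{\cos\pi x}{\kappa}\Big),\qquad
U_{2M}(\cos\theta)=\frac{\sin N\theta}{\sin\theta}.
\]
The polynomial $U_{2M}$ is even, so $f$ has degree $M$. With
$\cosh\tau=1/\kappa$,
\[
f(0)=\frac{\sinh N\tau}{N\sinh\tau}\ \longrightarrow\
D:=\frac{\sinh\pi L}{\pi L}.
\]
On the arc $|x|\le L/N$ we have $0\le f\le f(0)$. For $L/N\le x\le\frac12$,
substitute $\cos\pi x=\kappa\cos\theta$. Then $\sin\pi x\ge\sin\theta$, so
$dx\le d\theta/\pi$. The integral of $f^2$ off the arc is therefore at most
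\[
\frac2\pi\int_0^{\pi/2}\frac{\sin^2N\theta}{N^2\sin^2\theta}\,d\theta=\frac1N ,
\]
and $N\|f\|^2\le1+2Lf(0)^2$.

The arc contains no $\hat x_q$ with probability
$(1-2L/N)^r\to e^{-2L/\beta}$. Given this event, $NQ(f)$ has mean at most
$(1-2L/N)^{-1}$. Restrict (\ref{eq:CS}) to the event, apply Jensen's
inequality, and let first $N\to\infty$ and then $t\downarrow0$. This gives
\[
\E[1/\lambda]\ge e^{-2L/\beta}D^2 .
\]
For $\beta>1/\pi$, the right side tends to infinity with $L$.

\subsection{The case $\beta\le1/2000$}

It suffices to show that the variables $1/\lambda_N$ are uniformly integrable.
Take integers $1\le m\le20N$ and $K\ge4m$. Let $J=\lceil20N/m\rceil$, so that
$20N\le mJ\le40N$. Cut $[0,1)$ into $J$ equal intervals, and each interval into
$K$ equal cells. Call an interval {\em poor} if fewer than $2m$ of its cells
contain a nominal position. A given interval is poor with probability at most
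\[
\eta=\binom{K}{2m}\Big(1-\frac{1-2m/K}{J}\Big)^r .
\]

In each poor interval choose any $m$ distinct nodes, and consider only those
$f$ that vanish at all these nodes. In each other interval, choose as nodes $m$
nominal positions from every second occupied cell. They are at least $1/(JK)$
apart. On that interval, the absolute values of their Lagrange basis
polynomials thus sum to at most
\[
\sum_{i=1}^m\frac{K^{m-1}}{(i-1)!\,(m-i)!}=\frac{(2K)^{m-1}}{(m-1)!}
\le\Lambda:=(6K/m)^m .
\]
Let $P$ be the piecewise polynomial of degree less than $m$ that interpolates
$f$ at the nodes of each interval. Then $\|P\|^2\le\Lambda^2rQ(f)/J$.

On each interval $I$, the function $f-P$ has $m$ zeros. By Rolle's theorem its
derivative of order $m-1$ vanishes somewhere in $I$, and so is bounded by
$\int_I|f^{(m)}|$. The interpolation remainder formula at $m-1$ of the zeros
then gives
\[
\sup_I|f-P|\le\frac{J^{1-m}}{(m-1)!}\int_I|f^{(m)}| .
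\]
Apply the Cauchy--Schwarz inequality and sum the squares over the intervals.
Since $\|f^{(m)}\|\le(\pi N)^m\|f\|$ by Parseval's identity,
\[
\|f-P\|\le\frac{(\pi N/J)^m}{(m-1)!}\|f\|
\le m\Big(\frac{\pi e}{20}\Big)^m\|f\|\le\frac12\|f\| .
\]
Consequently
\[
Q(f)\ge\frac{J\|f\|^2}{4r\Lambda^2}\ge\frac{5\beta\|f\|^2}{m\Lambda^2}
\ge\beta\varepsilon\|f\|^2,\qquad \varepsilon:=\Big(\frac{m}{9K}\Big)^{2m}.
\]
We imposed $m$ linear conditions on $f$ for each poor interval. The min--max
principle therefore gives
\begin{equation}\label{eq:tail}
\PP(\lambda_N<\beta\varepsilon)\le mJ\eta/N\le40\eta .
\end{equation}

We use (\ref{eq:tail}) along the following sequence of parameters.
\begin{itemize}
\item First take $K=4m$ for $m=1,\dots,20N$. Then $\varepsilon=36^{-2m}$ and
$r/(2J)\ge m/(80\beta)\ge25m$. Hence
$\eta\le16^me^{-25m}\le\varepsilon^3$.
\item Next take $m=20N$ and $K=2^{i+1}m$ for $i=2,3,\dots$. Then $J=1$,
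$r\ge100m$ and $\varepsilon=(18\cdot2^i)^{-2m}$. Hence
$\eta\le(e\,2^i)^{2m}2^{-100im}\le\varepsilon^3$.
\end{itemize}
Along this sequence $\varepsilon$ decreases from $36^{-2}$ to zero, and each
value is at least the square of the preceding one. So for every
$0<y\le36^{-2}$, some $\varepsilon$ in the sequence satisfies
$\varepsilon^2\le y\le\varepsilon$. Thus
\[
\PP(\lambda_N<\beta y)\le40\,y^{3/2}
\]
for all $N$, which proves uniform integrability. \hfill$\blacksquare$

\end{document}
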